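# CONDITIONAL LOWER BOUNDS ON THE TIME TO ESTIMATE THE HYPERPARAMETERS OF A GAUSSIAN MARKOV RANDOM FIELD FROM A GIVEN DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hyperparameters of a Gaussian Markov random field (GMRF) metamodel can be estimated by the generalized method of moments at a cost unrelated to the number $n$ of feasible solutions, provided the design consists of special clusters. We ask whether this saving is possible on an arbitrary given design. On $\{0,1\}^d$, where $n=2^d$, we construct designs of $d^{O(1)}$ points on which the maximum likelihood estimator (MLE) is consistent. Unless NP = RP, no polynomial-time algorithm can tell on all these designs, with probability $2/3$, whether two conditional correlations are $(0.1,0.2)$ or $(0.2,0.1)$. The designs are worst case, but the data come from the model. For designs of $n^{o(1)}$ points, an algorithm for this task with time polynomial in $n$ would solve 3-SAT with $m$ clauses in randomized time $2^{O(m/\log m)}$. Conversely, on a box with fixed parameter bounds and polynomially bounded data, the log-likelihood can be maximized to within one unit in time $n^{O(\log\log n)}$.

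## 1 INTRODUCTION

A GMRF is a convenient metamodel for discrete optimization via simulation because its precision matrix is sparse and has few hyperparameters (Salemi et al. 2019). These must be estimated from a small set of simulated solutions. Evaluating the likelihood by sparse factorization takes time polynomial in the number $n$ of feasible solutions (Rue 2001).

Song and Dong (2018) avoid this cost with two generalized method of moments (GMM) estimators, full-GMM and slim-GMM. Both simulate prescribed clusters of neighboring solutions, whereas MLE accepts any design. The natural improvement would be an estimator that is as cheap as GMM and is accurate on every design on which MLE is accurate. *We show that, when the dimension $d$ may grow, no such estimator runs in time polynomial in $d$ and the design size, unless NP = RP.*

This is Theorem 1. Its designs lie in $\{0,1\}^d$ and have $d^{O(1)}$ points. The model is correctly specified, and the task is only to order two hyperparameters that differ by $0.1$. Theorem 2 uses designs of $n^{o(1)}$ points and shows that even time polynomial in $n$ would give a randomized $2^{O(m/\log m)}$ algorithm for 3-SAT with $m$ clauses. Thus the polynomial cost usually quoted for MLE, which is the cost of one likelihood evaluation, cannot be extended to global maximization without such an algorithm. Theorem 3 is a complementary upper bound by standard methods. It shows that, for fixed parameter bounds, growing dimension is necessary for hardness.

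Guinness and Ipsen (2015) study fast evaluation of GMRF likelihoods, and Karvonen and Oates (2023) study ill-posedness of Gaussian process MLE. We know of no earlier computational lower bound for the present model. Hardness is known for mixture likelihoods with worst-case data (Tosh and Dasgupta 2018), for discrete Markov random fields with hidden nodes (Bogdanov et al. 2008), and for estimation from sufficient statistics (Montanari 2015). Closest in spirit are Zhang et al. (2014), who combine a worst-case design with well-specified data in sparse linear regression. Here the graph is a fixed lattice and there are only $d+2$ parameters, so the whole hard instance must be carried by the locations of the design points. Packing logarithmically many bits into one unknown is an established technique (Cygan et al. 2017, Lokshtanov et al. 2018). Our main new ingredient is a design that confines a hyperparameter to an arbitrary list without revealing its value.

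A recent preprint (arXiv:2612.34699) announces a refutation of the counting version of the exponential time hypothesis, which would refute that hypothesis itself. We have not verified the preprint, and we assume the hypothesis nowhere. Theorem 2 is an unconditional reduction. We know of no $2^{O(m/\log m)}$ algorithm for 3-SAT, but its nonexistence is a much stronger assumption than the NP ≠ RP used in Theorem 1.

Section 2 defines the problem. Section 3 constructs the designs, and Section 4 shows that MLE is consistent on them. Section 5 proves the lower bounds, followed by the upper bound in Section 6.

## 2 PARAMETERIZATION AND THE RANKING PROBLEM

Let $\mathscr X\subset\mathbb Z^d$ be a box of $n$ solutions with at least two levels in each direction. Let $\mathbf A_j$ be the adjacency matrix of its edges in direction $j$. As in Song and Dong (2018), with $v=1/\theta_0$, the response surface is

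$$\mathbb Y\sim \mathrm N\Big(\beta\mathbf 1,\ v\big(\mathbf I-\textstyle\sum_{j=1}^d\theta_j\mathbf A_j\big)^{-1}\Big).$$

The vector $\lambda=(v,\beta,\theta_1,\dots,\theta_d)$ ranges over

$$\Theta=\Big\{v_L\le v\le v_U,\ \ \beta_L\le\beta\le\beta_U,\ \ \theta_j\ge0,\ \ \textstyle\sum_j\theta_j\le \frac12-\delta\Big\},$$

where $0<v_L<1<v_U$, $\beta_L<0<\beta_U$ and $0<\delta\le0.1$ are fixed rationals.

On a design $S\subset\mathscr X$ of $N$ points we observe $\bar{\mathbf Y}$, the field plus independent normal errors of fixed, known, rational variance $\sigma^2\ge0$. The covariance matrix $\Sigma_\lambda$ of $\bar{\mathbf Y}$ has its eigenvalues in the fixed interval $[v_L/2,\ v_U/(2\delta)+\sigma^2]$. The log-likelihood is

$$\mathscr L(\lambda)=-\tfrac12\log\det\Sigma_\lambda-\tfrac12(\bar{\mathbf Y}-\beta\mathbf 1)^\top\Sigma_\lambda^{-1}(\bar{\mathbf Y}-\beta\mathbf 1).$$

An *approximate MLE* is a point of $\Theta$ at which $\mathscr L$ is within 1 of its maximum.

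Until Section 6 we take $\mathscr X=\{0,1\}^d$, on which the field is stationary. Let $\tilde\lambda$ denote the true parameter.

**Definition 1.** The pair $(S,\tilde\lambda)$ is *$\alpha$-informative* if $\tilde v=1$, $\tilde\beta=0$, $\{\tilde\theta_1,\tilde\theta_2\}=\{0.1,0.2\}$, and the following holds with probability at least $1-\alpha$: every $\lambda\in\Theta$ with $\mathscr L(\lambda)\ge\mathscr L(\tilde\lambda)-2$ satisfies $\|\lambda-\tilde\lambda\|_1\le\alpha$.

**Definition 2.** A *ranking rule for budget $N(d)$* is a randomized algorithm that receives $S$ and reads binary digits of $\bar{\mathbf Y}$ in order, one per step. For some $\alpha>0$, all large $d$, and every $\alpha$-informative pair with $|S|\le N(d)$, it must name the larger of $\tilde\theta_1,\tilde\theta_2$ with probability at least $2/3$. Its running time is the worst case over inputs with $|S|\le N(d)$.

Any estimator that is within $0.04$ of $\tilde\theta_1$ and $\tilde\theta_2$ with probability $2/3$ on informative pairs gives a ranking rule. So does any algorithm for the approximate MLE, since rounding data bounded by $2^d$ to $3d$ binary places changes $\mathscr L$ uniformly by $o(1)$.

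On $\{0,1\}^d$ the $\mathbf A_j$ commute and $\mathbf A_j^2=\mathbf I$. Hence

$$\big(\mathbf I-\textstyle\sum_j\theta_j\mathbf A_j\big)^{-1}=\int_0^\infty e^{-t}\prod_j\big(\cosh(\theta_jt)\mathbf I+\sinh(\theta_jt)\mathbf A_j\big)\,dt.$$

Call the set $z$ of coordinates in which two solutions differ their *lag*. The covariance of the field at lag $z$ is

$$C_\lambda(z)=\int_0^\infty w_\lambda(t)\prod_{j\in z}\tanh(\theta_jt)\,dt,\qquad w_\lambda(t)=ve^{-t}\prod_{j=1}^d\cosh(\theta_jt).\tag{1}$$

In particular, evaluating $\mathscr L$ requires no $n\times n$ linear algebra. The Neumann series gives

$$C_\lambda(\{j\})\ge v\theta_j,\qquad 0\le C_\lambda(z)\le v2^{1-|z|}.\tag{2}$$

Write $M_l(w)=\int_0^\infty t^lw(t)\,dt$. With independent uniform signs $s_j$,

$$M_l(w_\lambda)=v\,l!\ \mathrm E\big(1-\textstyle\sum_js_j\theta_j\big)^{-l-1}.\tag{3}$$

## 3 DESIGNS THAT ENCODE A COMBINATORIAL PROBLEM

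We first show that a design can impose approximate equations on the covariances. We then choose equations whose solutions encode those of a combinatorial system.

### 3.1 Pair Designs

A *measurement* $(z,c,\tau)$ consists of a nonempty lag $z$, a target $c$ and a tolerance $\tau\in(0,1)$. We say that $\lambda$ fits it *tightly* if $|C_\lambda(z)-c|\le\tau/d$, and *loosely* if $|C_\lambda(z)-c|\le d^2\tau$.

**Lemma 1.** *Let $d\to\infty$. Consider $O(d)$ measurements with lags of size at most $d/20$ and smallest tolerance $\tau_0$, where $2^{-o(d)}\le\tau_0\le d^{-2}$. In randomized time polynomial in $1/\tau_0$, one can build a design of $N=O(d/\tau_0^2)$ points, arranged in pairs, such that the following hold whenever $\tilde\beta=0$ and $\tilde\lambda\in\Theta$ fits all measurements tightly.*

*(i) With probability $1-o(1)$, every $\lambda\in\Theta$ with $\mathscr L(\lambda)\ge\mathscr L(\tilde\lambda)-2$ fits all measurements loosely and has $|\beta|\le1/d$.*

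*(ii) If $|V-C_{\tilde\lambda}(\emptyset)|\le1/N$, the data are within total variation distance $o(1)$ of independent centered normal pairs with variances $V+\sigma^2$ and covariances equal to the targets.*

*Proof.* For measurement $(z,c,\tau)$ use $r$ pairs of solutions at lag $z$, where $\tau^{-2}\le r\le3\tau^{-2}$. Draw the first point of every pair uniformly, and start again if two first points are at Hamming distance less than $d/4$. By Hoeffding's inequality this has probability at most $N^2e^{-d/8}=o(1)$.

Points in different pairs are then at distance at least $3d/20$. By (2), $\Sigma_\lambda$ differs from its $2\times2$ block-diagonal part by $2^{-\Omega(d)}$ in Frobenius norm, uniformly on $\Theta$. Passing to the block-diagonal part changes the law of the data by $o(1)$. It also changes $\mathscr L$ uniformly by $o(1)$ on the event $\|\bar{\mathbf Y}\|_2\le N$, which has probability $1-o(1)$. We may therefore treat the pairs as independent.

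For (ii), the Kullback–Leibler divergence is $O\big(\sum r(\tau^2/d^2+N^{-2})\big)=O(1/d+1/N)$, where the sum runs over the measurements.

For (i), replace each pair by its sum and difference, divided by $\sqrt2$. Each measurement yields two groups of $r$ i.i.d. normals. Under $\lambda$ their means are $\sqrt2\beta$ and $0$, and their variances are $C_\lambda(\emptyset)+\sigma^2\pm C_\lambda(z)$.

Consider a group $X_1,\dots,X_r$ with true law $\mathrm N(0,\tilde s)$ and candidate law $\mathrm N(\mu,s)$. Put

$$\Delta=|\mu|+|s-\tilde s|,\qquad U=r^{-1/2}\Big(\big|\textstyle\sum_iX_i\big|+\big|\sum_i(X_i^2-\tilde s)\big|\Big).$$

The means and variances lie in fixed compact sets, with the variances bounded away from zero. So the log-likelihood ratio of the group is at most

$$-c_1r\Delta^2+c_2\sqrt r\,\Delta U\le-\tfrac12c_1r\Delta^2+c_3U^2$$

for positive constants $c_1,c_2,c_3$. Since $\mathrm EU^2=O(1)$, the sum of $U^2$ over all groups is at most $d^{3/2}$ with probability $1-o(1)$. On that event, every $\lambda$ in (i) has $r\Delta^2=O(d^{3/2})$, and hence $\Delta\le d\tau$, in every group. Both conclusions follow. □

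### 3.2 Planted Hyperparameters and Measurements

A *list-sum system of width $D$* has $k$ unknowns and at most $k$ equations. Unknown $u_j$ must be chosen from a nonempty list $\Lambda_j$ of at most $D$ integers in $[-2^{D+1},2^{D+1}]$. Each equation has the form $\sum_{j\in B}u_j=b$, with $1\le|B|\le D$ and $|b|\le D2^{D+1}$. An unknown is a *flag* if its list is contained in $\{0,2^D\}$.

We let $k\to\infty$ in one of two cases.

- **Binary case.** $D=6$, every list is $\{0,2^D\}$, and $\Gamma=k$.
- **Packed case.** $D^{20}\le k\le D^{O(1)}$ and $\Gamma=2^{D^3}$.

For a large integer constant $K$, set

$$\eta=\Gamma^{-K},\qquad\epsilon=\eta^{4D+3},\qquad\zeta=\epsilon^2,\qquad J=40D,\qquad H=(D+1)P+3J.$$

Here $P=0$ in the binary case and $P=\log_2(1/\epsilon)$ in the packed case. Thus $H=O(D^5)$.

We write $O^*(X)$ for a quantity bounded in absolute value by $\Gamma^cX$ for large $k$, with $c$ independent of $K$. Only finitely many such exponents occur, and $K$ is a sufficiently large multiple of the largest. Fixed powers of $k$, and factors $H^{O(D^2)}$, are $O^*(1)$. All estimates are uniform over the systems considered.

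Call a positive weight $w$ *regular* if $2/3\le M_{l+1}(w)/M_l(w)\le2(l+2J)$ for all $l\ge0$. By (3), every $w_\lambda$ is regular. For a vector $x=(x_1,\dots,x_q)\ge0$, define

$$\Phi_w(x)=\int_0^\infty w(t)\prod_i\tanh(x_it)\,dt.$$

We also use the two even functions

$$f(s)=\frac{\tanh s}{s},\qquad\psi(s)=\frac{2s}{\sinh2s}=\frac{d\log\tanh s}{d\log s}.$$

Both take values in $(0,1]$ on the real line and are analytic and bounded on $|\mathrm{Im}\,s|\le1$. By Cauchy's estimate, their $l$th derivatives on the real line are bounded by $c_0^l\,l!$ for an absolute constant $c_0$. By their classical Bernoulli-number expansions, the Taylor coefficient of $s^{2l}$ in each has absolute value at least $4^{-l}$.

**Lemma 2.** *Let $w$ be regular with moments $M_l$, let $1\le q\le H$, and put $\omega=6c_0H^2\max_ix_i$. For $1\le p\le J$,*

$$\Phi_w(x)=\Big(\prod_ix_i\Big)\Big(\sum_{l<p}g_l(x)M_{q+2l}+\vartheta\,\omega^{2p}M_q\Big),\qquad|\vartheta|\le1.$$

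*Here $g_l$ is a homogeneous polynomial of degree $2l$ that does not depend on $w$, with $g_0=1$, $g_1=-\frac13\sum_ix_i^2$ and $|g_l(x)|M_{q+2l}\le\omega^{2l}M_q$. If $\max_ix_i\le\eta^{1/3}$, then $\omega^{2J}\le\zeta^2$.*

*Proof.* By Leibniz's rule, the $l$th derivative of $t\mapsto\prod_if(x_it)$ is bounded by $l!\,(c_0\sum_ix_i)^l$. Apply Taylor's theorem, integrate against $t^qw(t)$, and use $M_{q+2l}\le(6H)^{2l}M_q$ for $l\le J$. For the last claim, $\omega\le\eta^{1/4}$ and $\eta^{20D}\le\zeta^2$. □

For small hyperparameters, $C_\lambda(z)$ is therefore nearly proportional to $\prod_{j\in z}\theta_j$, so a measurement tests a sum of logarithms. The true weight depends slightly on the unknown solution, and the reduction will guess it. Let

$$w_\infty(t)=e^{-t}\cosh(0.1t)\cosh(0.2t).$$

A *reference weight* is a function $\hat w(t)=w_\infty(t)\sum_{l<J}\mu_lt^{2l}$, where $\mu_0=1$ and each other $\mu_l$ is a multiple of $\zeta^2$ in $[0,\eta^l]$. There are at most $\zeta^{-2J}$ reference weights, and each is regular by (3). Fix one, and write $\hat M_l=M_l(\hat w)$ and $\hat\Phi=\Phi_{\hat w}$. Then

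$$\hat M_l=M_l(w_\infty)(1+O^*(\eta)),\qquad l\le H.\tag{4}$$

Define

$$T(\theta)=\int_0^\infty w_\infty(t)\,t\tanh(\theta t)\,dt,\qquad\kappa=2^{-D}\log\frac{T(0.2)}{T(0.1)}.$$

The function $T$ is strictly increasing and $0<2^D\kappa<\log2$. Hence $\eta e^{\kappa u}\in[\eta/4,4\eta]$ for every list entry $u$.

Choose a flag $j_*$. We use $d=2+2k+H+2(D+1)P\le3k$ coordinates. If the system has a unique solution $(u_j)$, the *planted parameter* $\tilde\lambda$ has $\tilde v=1$, $\tilde\beta=0$, and the following values.

| Coordinates | Planted value of $\theta$ |
|---|---|
| $1$ and $2$ | $(0.2,0.1)$ if $u_{j_*}=0$, and $(0.1,0.2)$ otherwise |
| value coordinates $\mathsf x_j$, $j\le k$ | $\eta e^{\kappa u_j}$ |
| partner coordinates $\mathsf y_j$, $j\le k$ | $y(u_j)\in(0,4\eta]$, defined in Lemma 3 |
| $H$ probes | $\zeta$ |
| library coordinates $(i,p,\pm)$, $0\le i\le D$, $1\le p\le P$ | $a_i\exp(\pm\epsilon2^{-p})$, where $a_i=(i+1)\eta$ |

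Since $\sum_{j\ge3}\tilde\theta_j=O^*(\eta)$, this is an interior point of $\Theta$.

The measurements are listed next. None of them depends on the solution. Relative tolerance $\rho$ means $\tau=\rho c$.

| | Lag | Target | Tolerance |
|---|---|---|---|
| M1 | each $\{j\}$, $j\ge3$ | $0$ | $\eta^{1/2}$ |
| M2 | each single probe; each single library coordinate; the first $l$ probes, for $l\le H$ | $\hat\Phi$ at the planted values | relative $\zeta$ |
| M3 | $\{\mathsf x_j:j\in B\}$, for each equation | $\hat M_{\lvert B\rvert}\eta^{\lvert B\rvert}e^{\kappa b}$ | relative $\eta^{1/2}$ |
| M4 | $\{1,\mathsf x_{j_*}\}$ | $\eta T(0.2)$ | relative $\eta^{1/2}$ |

A last group, M5, enforces the lists.

### 3.3 List Measurements

Consider a lag formed from $\mathsf x_j$, $\mathsf y_j$, probes and library coordinates. Let $\hat C(x,y)$ be the value of $\hat\Phi$ on this lag when $\mathsf x_j,\mathsf y_j$ have values $x,y$ and the other coordinates have their planted values.

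**Lemma 3.** *For each $j$ there are at most three measurements with such lags, determined by $\hat w$ and $\Lambda_j$ and satisfying $\tau\ge c\zeta/\eta$, and there are values $y(u)\in(0,4\eta]$ for $u\in\Lambda_j$, with the following properties.*

*(a) For every $u\in\Lambda_j$, each measurement satisfies $\hat C(\eta e^{\kappa u},y(u))-c=O^*(\eta^{1/2}\tau)$.*

*(b) Suppose $x,y\ge0$ are $O^*(\eta^{1/2})$ and each measurement satisfies $\hat C(x,y)-c=O^*(\tau)$. Then $x=\eta e^{\kappa u}\big(1+O(\eta^{1/(2D)})\big)$ for some $u\in\Lambda_j$.*

*Proof in the binary case.* Put $x_0=\eta$, $y_0=\eta e^{\kappa2^D}$ and $y(u)=\eta e^{\kappa(2^D-u)}$. Use the lag $\{\mathsf x_j,\mathsf y_j\}$, and the same lag with one probe added. The targets are $\hat\Phi(x_0,y_0)$ and $\hat\Phi(x_0,y_0,\zeta)$, with relative tolerance $\zeta/\eta$. By symmetry, (a) holds with no error.

For (b), put $s=x^2+y^2$ and $s_0=x_0^2+y_0^2$. Lemma 2 gives

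$$\log\hat\Phi(x,y)=\log(xy\hat M_2)-\frac{\hat M_4}{3\hat M_2}s+O(s^2),$$

$$\log\hat\Phi(x,y,\zeta)=\log(xy\zeta\hat M_3)-\frac{\hat M_5}{3\hat M_3}s+O(s^2+\zeta^2).$$

By (4) and strict log-convexity of the moments of $w_\infty$, the difference $\hat M_5/\hat M_3-\hat M_4/\hat M_2$ is bounded away from zero. Subtracting the two expansions and comparing with the targets gives

$$s-s_0=O(s^2+s_0^2)+O^*(\zeta/\eta).$$

Since $s=o(1)$, we obtain $s=s_0+O(\eta^4)$, and then $xy=x_0y_0+O(\eta^4)$. Thus $(x\pm y)^2=(x_0\pm y_0)^2+O(\eta^4)$, so $x$ is within $O(\eta^2)$ of $x_0$ or $y_0$. □

*Proof in the packed case.* Let

$$F(x)=\prod_{u\in\Lambda_j}(x^2-\eta^2e^{2\kappa u})=\sum_{l=0}^DF_lx^{2l},$$

with entries repeated so that there are exactly $D$ factors. Note that $|F_l|\le2^D$. We will split the library into two halves whose covariances differ, to leading order, by a multiple of $F(x)$.

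*Step 1: a moment matrix.* Define a probability measure on $(0,\infty)$ by

$$d\nu=Z^{-1}\hat w(t)\,t^2\prod_{i=0}^D\tanh^P(a_it)\,dt,$$

and put $q=(D+1)P+2$. Lemma 2, with two arguments tending to zero, gives $Z\ge\frac12\hat M_q\prod_ia_i^P$. So the density of $\nu$ is at most $2t^q\hat w(t)/\hat M_q$. This is twice a mixture of gamma densities with integer shape and rate at most $1.3$. Therefore $\nu$ has density at most 3, and $\int t^ld\nu\le2(6H)^l$ for $l\le2J$.

Let $\mathbf G=\big(\int t^{2l+2l'}d\nu\big)_{0\le l,l'\le D}$. Heine's identity states that

$$\det\mathbf G=\frac1{(D+1)!}\,\mathrm E\prod_{i<i'}(t_i^2-t_{i'}^2)^2,$$

where $t_0,\dots,t_D$ are independent with law $\nu$. With probability at least $1/2$, all gaps $|t_i-t_{i'}|$ exceed $1/(12D^2)$. Since $|t_i^2-t_{i'}^2|\ge|t_i-t_{i'}|^2$, we have $\det\mathbf G\ge D^{-O(D^2)}$. Cramer's rule gives $\|\mathbf G^{-1}\|=O^*(1)$.

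*Step 2: representing $F$.* For each $l'\le D$, some linear combination $\chi_{l'}$ of $\psi(a_0t),\dots,\psi(a_Dt)$ has Taylor polynomial $t^{2l'}$ through degree $2D$. Indeed, its coefficients solve a system with the integer Vandermonde matrix $\big((i+1)^{2l}\big)$, whose inverse has entries at most $D^{O(D^2)}$. By the lower bound on the Taylor coefficients of $\psi$, these coefficients are $O^*(\eta^{-2D})$. Taylor's theorem then gives, for all $t>0$,

$$\chi_{l'}(t)=t^{2l'}+O^*(\eta^2)\,t^{2D+2}.$$

The matrix $\big(\int t^{2l}\chi_{l'}\,d\nu\big)$ equals $\mathbf G+O^*(\eta^2)$, so it too has an inverse of norm $O^*(1)$. Let $f_l$ be the coefficient of $s^{2l}$ in $f$. We can combine the $\chi_{l'}$ into a function $\chi(t)=\sum_ib_i\psi(a_it)$ such that

$$f_l\int t^{2l}\chi\,d\nu=F_l\quad(0\le l\le D),\qquad b_i=O^*(\eta^{-2D}),\qquad\chi(t)=O^*(1+t^{2D+2}).$$

Expanding $f(xt)$ through degree $2D$ yields

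$$\int f(xt)\chi(t)\,d\nu=F(x)+O^*(x^{2D+2}).\tag{5}$$

*Step 3: splitting the library.* Each $\eta^{2D+1}b_i$ lies in $[-1,1]$, and $2^{-P}=\epsilon$. Choose signs $s_{ip}$ with

$$\Big|\sum_{p=1}^Ps_{ip}2^{-p}-\eta^{2D+1}b_i\Big|\le2\epsilon.$$

Let $A^+$ consist of the library coordinates $(i,p,s_{ip})$, and let $A^-$ consist of the others.

Because $s\psi'(s)$ is bounded, $\log\tanh(se^h)=\log\tanh s+h\psi(s)+O(h^2)$ uniformly in $s>0$. Hence, uniformly in $t$,

$$\prod_{a\in A^\pm}\tanh(\tilde\theta_at)=\Big(1\pm\epsilon\eta^{2D+1}\chi(t)+O^*(\zeta)\Big)\prod_i\tanh^P(a_it).$$

Put $\bar f(x)=\int f(xt)\,d\nu=1+O^*(x^2)$. By (5) and $|f(yt)-1|\le y^2t^2$, the two lags $A^\pm\cup\{\mathsf x_j,\mathsf y_j\}$ satisfy

$$\hat C^\pm(x,y)=Zxy\Big[\bar f(x)\pm\epsilon\eta^{2D+1}\big(F(x)+O^*(x^{2D+2})\big)+O^*(\zeta+y^2)\Big].\tag{6}$$

Give both lags target $Z\eta\zeta$ and relative tolerance $\zeta/\eta$. The third measurement has lag $\{\mathsf y_j\}$, target $0$ and tolerance $\zeta^{1/2}$.

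*Step 4: verification.* For $x=\eta e^{\kappa u}$, define $y(u)=\eta\zeta/(x\bar f(x))=O(\zeta)$. Since $F(x)=0$ and $\epsilon\eta^{4D+3}=\zeta$, equation (6) gives $\hat C^\pm=Z\eta\zeta(1+O^*(\zeta))$. The third measurement has value $O(\zeta)$. This proves (a).

For (b), the third measurement gives $y^2=O^*(\zeta)$. The bracket in (6) is $1+o(1)$, so $xy=\eta\zeta(1+o(1))$. Subtracting the two equations in (6) gives

$$|F(x)|=O^*(x^{2D+2}+\eta^{2D+1})\le\eta^{1/2}\max(x,\eta)^{2D}.$$

Some factor of $F(x)$ is therefore at most $\eta^{1/(2D)}\max(x,\eta)^2$ in absolute value. As $\eta^{1/(2D)}\to0$, this forces $x\le8\eta$, and (b) follows. □

There are $O(d)$ measurements in M1–M5, and their lags have size at most $H=o(d)$. Their smallest tolerance satisfies

$$1/\tau_0\le\zeta^{-O(H)}=\begin{cases}k^{O(1)}&\text{in the binary case,}\\2^{O(D^9)}&\text{in the packed case.}\end{cases}\tag{7}$$

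Lemma 1 therefore applies. The targets and the $b_i$ are needed only to accuracy $\tau_0^{O(1)}$. They come from explicit one-dimensional integrals with exponential tails, and from linear systems whose inverses were bounded above. Riemann sums compute them in time $\tau_0^{-O(1)}$.

## 4 CONSISTENCY OF MLE ON THE CONSTRUCTED DESIGNS

Throughout this section, the list-sum system has a unique solution.

**Lemma 4.** *There is a reference weight, the same for every flag $j_*$, for which $\tilde\lambda$ fits M1–M5 tightly. For this weight, $C_{\tilde\lambda}(\emptyset)$ does not depend on $j_*$.*

*Proof.* Write

$$\prod_{j\ge3}\cosh(\tilde\theta_jt)=\mathrm E\cosh\Big(t\sum_{j\ge3}s_j\tilde\theta_j\Big)=\sum_l\tilde\mu_lt^{2l}.$$

Since $\sum_{j\ge3}\tilde\theta_j\le\eta^{1/2}$, we have $0\le\tilde\mu_l\le\eta^l/(2l)!$.

In the binary case, round $\tilde\mu_l$ down to a multiple of $\zeta^2$ to obtain $\mu_l$, for $1\le l<J$. In the packed case the partner values depend on $\hat w$, so we omit their factors from the product before rounding. Those values are $O(\zeta)$ for every reference weight. In both cases, $0\le\tilde\mu_l-\mu_l=O^*(\zeta^2)$ for $l<J$.

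Thus $w_{\tilde\lambda}\ge\hat w$. By (3), $M_{q+2l}(w_\infty)/(2l)!\le4^l(q+1)^{2l}M_q(w_\infty)$. For $q\le H$ it follows that

$$0\le M_q(w_{\tilde\lambda})-\hat M_q\le M_q(w_\infty)\Big(O^*(\zeta^2)+\sum_{l\ge J}\big(4\eta(H+1)^2\big)^l\Big)=O^*(\zeta^2)\hat M_q.$$

Using $\tanh s\le s$ and Lemma 2, we obtain

$$C_{\tilde\lambda}(z)=\hat\Phi(\tilde\theta_z)(1+O^*(\zeta^2)),\qquad z\subset\{3,\dots,d\},\quad1\le|z|\le H.$$

By Lemma 2 and Lemma 3(a), each error in M1, M2, M3 and M5 is therefore $O^*(\eta^{1/2})$ times its tolerance.

For M4, equation (3) gives $M_1(w_{\tilde\lambda})-M_1(w_\infty)=O^*(\eta)$, and $w_{\tilde\lambda}\ge w_\infty$. Hence

$$C_{\tilde\lambda}(\{1,\mathsf x_{j_*}\})=\eta e^{\kappa u_{j_*}}T(\tilde\theta_1)(1+O^*(\eta)).$$

For both values of the flag, $e^{\kappa u_{j_*}}T(\tilde\theta_1)=T(0.2)$. All fits are tight because $O^*(\eta^{1/2})\le1/d$.

Changing $j_*$ can only exchange $\tilde\theta_1$ and $\tilde\theta_2$. This alters neither $\hat w$ nor $w_{\tilde\lambda}$. □

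**Lemma 5.** *Uniformly over all $\lambda\in\Theta$ that fit M1–M5 loosely, $|v-1|+\sum_j|\theta_j-\tilde\theta_j|=o(1)$.*

*Proof.* By M1 and (2), $\theta_j=O^*(\eta^{1/2})$ for $j\ge3$. These coordinates contribute $o(1)$ to the sum. It remains to determine $v$, $\theta_1$ and $\theta_2$.

*Calibration.* Write $M_l=M_l(w_\lambda)$ and $\varrho=\hat M_1/M_1$. By (3) and (4), $\varrho$ lies between two positive constants. By M2 and (2), every probe has value $O(\zeta)$. Lemma 2 applied to the single probes shows that each has value $\varrho\zeta(1+O^*(\zeta))$. Applied to the sets of probes, it then gives

$$\varrho^lM_l=\hat M_l(1+O^*(\zeta)),\qquad1\le l\le H.\tag{8}$$

Put $\theta'=\theta/\varrho$. Apply Lemma 2 with $p=J$ to both $w_\lambda$ and $\hat w$. By (8) and the homogeneity of $g_l$,

$$C_\lambda(z)=\hat\Phi(\theta'_z)(1+O^*(\zeta)),\qquad z\subset\{3,\dots,d\},\quad1\le|z|\le H-2J.\tag{9}$$

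This covers the library singletons and all lags in M3 and M5.

The derivative of $\log\hat\Phi$ with respect to the logarithm of any argument is a weighted average of $\psi$, so it lies in $[0,1]$. For a single argument $x\le\eta^{1/3}$ it is at least $1/2$, because $\psi(s)\ge1-s^2$. By M2 and (9), each library value of $\theta'$ thus equals its planted value times $1+O^*(\zeta)$. We may substitute the planted library values in (9), and likewise the planted probe values, without changing the form of the error.

*Recovering the solution.* Lemma 3(b) now applies. For each $j$ there is $u_j'\in\Lambda_j$ with

$$\theta'_{\mathsf x_j}=\eta e^{\kappa u'_j}\big(1+O(\eta^{1/(2D)})\big).$$

For each equation, M3, (9) and Lemma 2 give

$$\kappa\Big|\sum_{j\in B}u_j'-b\Big|=O(D\eta^{1/(2D)})+O^*(\eta^{1/2})<\kappa.$$

The last inequality holds in the binary case because $D$ is constant. In the packed case it holds because $\eta^{1/(2D)}=2^{-KD^2/2}$, while $\kappa$ has order $2^{-D}$. Since the unknowns are integers, $(u_j')$ solves the system. By uniqueness, $u_j'=u_j$ for all $j$.

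*The remaining parameters.* Take any sequence of systems and fitting parameters with $k\to\infty$. Pass to a subsequence on which $\tilde\theta_1$ is constant and $(v,\varrho,\theta_1,\theta_2)$ converges, and use the same letters for the limits. Put

$$X=\frac{\varrho}{1-s_1\theta_1-s_2\theta_2},\qquad\tilde X=\frac1{1-0.1s_1-0.2s_2}.$$

By (3), (4) and (8), $(v/\varrho)\,\mathrm EX^{l+1}=\mathrm E\tilde X^{l+1}$ for $l=1,\dots,8$. Each law has at most four atoms, all positive. A Vandermonde determinant then shows that $(v/\varrho)\,\mathrm{Law}(X)=\mathrm{Law}(\tilde X)$.

Comparing total masses gives $v=\varrho$. Comparing the means of $1/X$ and $1/\tilde X$ gives $\varrho=1$. Comparing atoms gives $\{\theta_1,\theta_2\}=\{0.1,0.2\}$.

Finally, $w_\lambda\to w_\infty$ pointwise and $w_\lambda\le v_Ue^{-t/2}$. Dominated convergence in M4 gives $e^{\kappa u_{j_*}}T(\theta_1)=T(0.2)$. Since $T$ is strictly increasing, $\theta_1=\tilde\theta_1$. □

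Combining Lemmas 1(i), 4 and 5 gives the following.

**Corollary 1.** *For the reference weight of Lemma 4, every $\alpha>0$ and all large $k$, the constructed pair $(S,\tilde\lambda)$ is $\alpha$-informative for every flag $j_*$.*

## 5 COMPUTATIONAL LOWER BOUNDS

On these designs, MLE determines the flag. By Lemma 1(ii), however, the data can be simulated without knowing the flag. A ranking rule can therefore be used as a solver.

**Lemma 6.** *Suppose a ranking rule has running time $\mathcal T$ and its budget covers the constructed designs. Given a list-sum system, in randomized time $(\mathcal T\zeta^{-H})^{O(1)}$ one can list $\zeta^{-O(H)}$ candidates for the vector of all flags. If the system has a unique solution, the correct vector is listed with probability $1-e^{-\Omega(k)}$.*

*Proof.* Enumerate all reference weights and all multiples $V$ of $1/N$ in $[1,2]$. For each such choice and each flag, build the design, sample the independent pairs of Lemma 1(ii), and run the rule. The digits it reads can be generated, with total variation error $o(1)$, in time polynomial in $N$ and $\mathcal T$. Repeat $k$ times and take a majority. This gives one candidate vector for each choice of weight and $V$.

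By Lemma 4, a single choice is correct for all flags. For that choice, Corollary 1 and Lemma 1(ii) show that each run is right with probability at least $2/3-o(1)$. Hoeffding's inequality and a union bound finish the proof. □

We obtain unique solutions from two published results.

- Let $W$ be a set of bit strings with $2^{i-2}\le|W|\le2^{i-1}$. A pairwise independent hash function with $i$ output bits sends exactly one member of $W$ to zero with probability at least $1/8$. This is the standard form of the isolation lemma of Valiant and Vazirani (1986).
- There are efficiently samplable pairwise independent hash functions from $\{0,1\}^q$ to $\{0,1\}^q$ that are computed by circuits of size $O(q)$ (Ishai et al. 2008).

Given a 3-CNF formula with $m$ clauses, pad the assignment with two zeros, hash it, and require a prefix of random length to vanish. Encode each gate by a new variable and clauses that determine it. Then replace the occurrences of each variable by copies joined in a cycle of implications.

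We call the result the *isolated formula*. It has $O(m)$ clauses of at most three distinct literals, and each variable occurs at most three times. It is unsatisfiable if the original is. Otherwise it has a unique satisfying assignment with probability $\Omega(1/m)$.

**Theorem 1.** *There is a constant $c$ such that, unless NP = RP, no ranking rule for budget $d^c$ runs in time polynomial in $d$.*

*Proof.* Write the isolated formula as a system in 0/1 unknowns. Each variable $\xi$ receives a complement, with $\xi+\bar\xi=1$. Each clause receives four new unknowns and the equations

$$(\text{sum of its literals})+a+b+b'=4,\qquad b+\bar b=1,\qquad b'+\bar b=1.$$

These have exactly one solution if the clause is satisfied, and none otherwise. Multiplying by $2^6$ gives a system in the binary case with $k=O(m)$, in which every unknown is a flag.

By (7), the designs have at most $d^c$ points for a constant $c$, and Lemma 6 takes polynomial time. Check each candidate against the formula, and repeat the isolation $O(m)$ times. This decides 3-SAT in randomized polynomial time with one-sided error. □

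To reach running times polynomial in $n=2^d$, each coordinate must hold about $\log d$ bits.

**Lemma 7.** *Fix an integer $h\ge40$. Consider a 3-CNF formula with at most $m$ variables and $m$ clauses, in which each variable occurs between one and three times. For large $m$, one can construct in polynomial time $O(\log m)$ list-sum systems in the packed case, with $k=\Theta(m/\log m)$ and $D=\Theta(k^{2/h})$. The solutions of each correspond bijectively to the satisfying assignments. The flags of all the systems together determine the assignment.*

*Proof.* Let $R$ be the least integer with $LR^h\ge3m$, where $L=3\lceil\frac13\log_2R\rceil$, and put $D=R^2$. A *layer* is a bit string indexed by $[L]\times[R]^h$. A *cell* is a set of positions $[L]\times\{c\}$. We use layers $0,\dots,2h+1$.

Split each cell into triples. In layer 0, give each variable a triple and each of its occurrences a position in that triple. In the last layer, give each clause a triple and each of its literals a position. Define the *legal* contents of a cell as follows.

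- In layer 0, occurrences of the same variable agree and unused positions are zero.
- In the last layer, the clauses in the cell are satisfied.
- In the other layers, all contents are legal.

Choose a permutation of the positions that sends each occurrence from its place in layer 0 to its place in the last layer. By König's edge-coloring theorem, any permutation of a product $U\times U'$ factors, in polynomial time, into three permutations that change only the first, the second and the first component, respectively. Iterating, as in Beneš (1965), factors our permutation into $\pi_1,\dots,\pi_{2h+1}$, each changing one component. Thus $\pi_s$ preserves every *row* $[L]\times\ell$, where $\ell$ ranges over the lines of $[R]^h$ in a direction depending on $s$.

Number the positions in each row of $\pi_s$ by $\iota_s(p)\in\{0,\dots,LR-1\}$, and put $W_s(p)=2^{(s-1)LR+\iota_s(p)}$. For a cell in layer $s$ with content $\xi$, define

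$$\mathrm{in}(\xi)=-\sum_pW_s(p)\xi(p),\qquad\mathrm{out}(\xi)=\sum_pW_{s+1}(\pi_{s+1}p)\,\xi(p),$$

with sums over the cell. In the last layer set $\mathrm{out}=0$. We build one system for each $i\in[L]$. In layer 0 of system $i$, let $\mathrm{in}(\xi)$ be $2^D$ times the $i$th bit of $\xi$.

Each cell has three unknowns, with lists $\{\mathrm{in}(\xi)\}$, $\{\mathrm{out}(\xi)\}$ and $\{-\mathrm{in}(\xi)-\mathrm{out}(\xi)\}$, where $\xi$ ranges over legal contents. We require that they sum to zero. Since "in" and "out" have fixed signs and use disjoint binary digits, this holds exactly when all three come from one legal content.

For each row of $\pi_s$, we require that the out-unknowns of its cells in layer $s-1$ and the in-unknowns of its cells in layer $s$ sum to zero. By uniqueness of binary expansions, these equations say exactly that layer $s$ is layer $s-1$ permuted by $\pi_s$.

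Solutions therefore correspond bijectively to satisfying assignments. The in-unknowns of layer 0 are flags, and over the $L$ systems they give every bit of that layer.

There are $k=(6h+6)R^h=\Theta(m/\log m)$ unknowns and at most $k$ equations. For large $R$, the list size $2^L\le8R$, the equation size $2R$ and the digit count $(2h+1)LR$ are all at most $D$. □

**Theorem 2.** *For every $\gamma\in(0,1/2]$ there is a constant $c$ with the following property. If a ranking rule for budget $2^{d^\gamma}$ has nondecreasing running time $\mathcal T(d)$, then 3-SAT with $m$ clauses can be decided in randomized time*

$$2^{O(m^\gamma)}\ \mathcal T\big(\lceil cm/\log m\rceil\big)^{O(1)}.$$

*In particular, a ranking rule for this budget, or an approximate-MLE algorithm, with time $n^{O(1)}$ gives time $2^{O(m/\log m)}$ for 3-SAT. One with time $n^{o(\log\log n)}$ gives time $2^{o(m)}$.*

*Proof.* Apply Lemma 7 to the isolated formula with $h=\lceil20/\gamma\rceil$. Then $d=O(m/\log m)$ and $D^9=O(d^{0.9\gamma})$. By (7), the designs are within the budget.

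Apply Lemma 6 to each of the $O(\log m)$ systems. There are $2^{O(D^9\log m)}=2^{O(m^\gamma)}$ ways to pick one candidate from each list. Check the resulting assignments, and repeat the isolation $O(m)$ times. The last two claims follow from $n=2^d$. □

These results depend on the design being given. By (1),

$$C_\lambda(\{1\})-C_\lambda(\{2\})=v\int_0^\infty e^{-t}\sinh\big((\theta_1-\theta_2)t\big)\prod_{j\ge3}\cosh(\theta_jt)\,dt.$$

At $\tilde\lambda$ this has the sign of $\tilde\theta_1-\tilde\theta_2$ and absolute value at least $0.1$. Adding a constant number of well-separated neighboring pairs in directions 1 and 2 would therefore make ranking easy. The GMM clusters contain such pairs.

## 6 AN UPPER BOUND FOR MLE

We return to a general box. Renegar (1992, Theorem 1.1) shows that the existence of a real zero of an integer polynomial of degree $p\ge2$ in $q$ variables can be decided in time $p^{O(q)}$ times a polynomial in the bit length of the coefficients.

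**Theorem 3.** *Fix $\sigma^2$ and the constants defining $\Theta$. For any box, any design of $N$ points and rational data bounded in absolute value by $Y_{\max}$, an approximate MLE can be computed in time*

$$(\text{input length})^{O(1)}\,\big(\log_2(N+Y_{\max}+2)\big)^{O(d)}.$$

*This is polynomial in the input length for fixed $d$. It is $n^{O(\log\log n)}$ whenever $Y_{\max}$ and the input length are $n^{O(1)}$.*

*Proof.* Let $p$ be a large constant multiple of $\log(N+Y_{\max}+2)$. Truncating the Neumann series of $\Sigma_\lambda$ after $p$ terms gives a matrix $\Sigma'_\lambda$ with error $e^{-\Omega(p)}$ in operator norm. Its entries are polynomials with $p^{O(d)}$ monomials. They are computed by dynamic programming over the at most $(2p+1)^d$ solutions within distance $p$ of each design point.

For a fixed rational $b$, the matrix $\mathbf E=\mathbf I-\Sigma'_\lambda/b$ has norm bounded away from 1 on $\Theta$. Truncate the series

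$$(\Sigma'_\lambda)^{-1}=b^{-1}\sum_{i\ge0}\mathbf E^i,\qquad\log\det\Sigma'_\lambda=N\log b-\sum_{i\ge1}\frac{\operatorname{tr}\mathbf E^i}{i}$$

after $p$ terms. This yields a rational polynomial $\mathscr P$ of degree $O(p^2)$. Up to an additive constant, it differs from $\mathscr L$ on $\Theta$ by at most $N(1+Y_{\max})^2e^{-\Omega(p)}\le1/8$.

Whether $\mathscr P\ge t$ somewhere in the intersection of $\Theta$ with a given box is a question about $O(d)$ inequalities. Introduce squared slack variables and sum the squares of the resulting equations. This gives one equation of degree $O(p^2)$ in $O(d)$ variables, which Renegar's algorithm decides within the stated time.

Bisect on $t$ to find the maximum of $\mathscr P$ to within $1/8$. Then bisect each coordinate, keeping a box that contains a feasible point at that level. The lower corner of this box lies in $\Theta$. Since $\mathscr L$ is $O(N(1+Y_{\max})^2)$-Lipschitz in the $\ell_1$ norm, polynomially many bisections make that corner an approximate MLE. □

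## 7 CONCLUSION

The computational saving of the GMM estimators of Song and Dong (2018) cannot be extended to every design on which MLE is accurate in high dimension, unless NP = RP. The obstruction applies to all estimators and to data drawn from the model. Even time polynomial in the size of the feasible region would give a $2^{O(m/\log m)}$ algorithm for 3-SAT. In fixed dimension with fixed parameter bounds, by contrast, an approximate MLE can be computed in time polynomial in the input length.

The lower bounds are asymptotic, have large constants, and use adversarial designs with many small hyperparameters. They leave open the complexity of estimation on random designs, such as Latin hypercubes, and on designs produced by a search algorithm.
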